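# Equilibrium Refraction and a Critical Transaction Cost in a Dividend Game under Exponential Parisian Ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the refracted Lévy risk model with impulse dividends, the refraction threshold is prescribed and the money removed by refraction has no recipient. We let a recipient choose the threshold. Policyholders draw a bonus at a rate of at most $\delta$, and shareholders take lump sums at a fixed cost $\beta$. Ruin is Parisian, with exponential delays and a lower barrier. The surplus is a spectrally negative Lévy process with mean $\mu>\delta$ and a log-convex jump tail.

We show that refraction is a best reply to every trigger policy, and we characterize the stationary threshold–trigger equilibria. For small discount rates there is an explicit critical cost $\beta^*$, which vanishes exactly when $\delta\le\mu/2$. Above $\beta^*$ an asymptotically efficient equilibrium exists, except possibly for heavy tails with $\delta=\mu/2$. Below $\beta^*$ every equilibrium loses a fixed fraction of the attainable value. If $\delta>\mu/2$ and the surplus has jumps, no equilibrium of this class exists when the cost and the discount rate are both small. In the Brownian model one always exists.

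**MSC (2020):** 60G51, 91A15, 91G05, 93E20.

## 1 Introduction

A refracted Lévy process loses a linear drift $\delta$ while it stays above a level $b$; see Kyprianou and Loeffen [10]. Czarna and Kaszubowski [4] studied dividends with fixed costs for such a surplus under deterministic Parisian delays. Gao, Lv and He [8] treated exponential delays together with an ultimate bankruptcy barrier. They take $b$ as given, plot the dividend levels against it, and observe that the lost drift may represent a further payout. Whoever receives that payout has an interest in $b$. We ask which threshold results when the recipient chooses it, and whether the two claimants can reach a stable arrangement at all.

Each kind of payout has been studied on its own. Loeffen [13] treated lump sums with fixed costs, and Renaud [15] added Parisian delays under the log-convexity condition of Loeffen and Renaud [14]. Kyprianou, Loeffen and Pérez [11] proved that refraction is optimal among bounded rates when the Lévy density is completely monotone. Locas and Renaud [12] extended this to Parisian ruin.

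The closest work on competition is that of Ekström and Lindensjö [6], who construct threshold equilibria for identical agents extracting at bounded rates from one diffusion. Chlebicki and Lindensjö [3] allow singular controls, and Ekström, Milazzo and Olofsson [7] allow an unknown competitor. De Angelis, Gensbittel and Villeneuve [5] consider two rival firms, and Campi and De Santis [2] oppose an impulse controller to a stopper. These are diffusion models. To our knowledge, the game below has not been studied, with or without jumps.

We now describe the model. Let $X$ be a spectrally negative Lévy process with non-monotone paths, $X_0=0$, Laplace exponent $\psi$, Lévy measure $\nu$ and mean $\mu=E[X_1]$. Throughout, we assume that

$$0<\delta<\mu,\qquad \bar\nu(x):=\nu(x,\infty)\ \text{ is log-convex or identically zero on }(0,\infty).$$

The surplus is

$$U_t=x+X_t-\int_0^t r_s\,ds-D_t .$$

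The policyholders choose an adapted bonus rate $r_t\in[0,\delta]$, which must vanish when $U_t<0$. The shareholders choose an adapted pure jump process $D$. Each dividend must exceed $\beta>0$ and leave a nonnegative surplus.

As in [8], ruin occurs at the time $T$ when either an excursion below zero outlasts an independent exponential clock of rate $m\ge0$, or $U$ passes below $-l<0$. For a discount rate $q>0$, the two payoffs are

$$E_x\sum_{t<T,\ \Delta D_t>0}e^{-qt}(\Delta D_t-\beta)\qquad\text{and}\qquad E_x\int_0^Te^{-qt}r_t\,dt .$$

The *threshold policy* $b\ge0$ is $r_t=\delta\mathbf 1\{U_t\ge b\}$. Against it, the shareholders face exactly the problem of [8]. The *trigger policy* $(\zeta,c)$ pays whenever $U$ reaches $c$, down to a *target* drawn independently from a finitely supported law $\zeta$ on $[0,c-\beta)$. With one target, this is the usual $(c_1,c_2)$ policy.

We call $(b,\zeta,c)$ an *equilibrium* if, for every $x\in[-l,c]$, neither side gains by any admissible deviation while the other keeps its rule. All our statements about equilibria, including non-existence, refer to this stationary class.

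Section 2 collects the scale function facts we need. Section 3 finds both best replies and characterizes the equilibria. Section 4 defines the critical cost and proves the main result, Theorem 4.6. Section 5 treats the Brownian and Cramér–Lundberg models. Three technical proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Scale function

Let $W=W^{(q)}$ be the scale function of $X$. It vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(\lambda)-q)$. Let $\Phi$ be the positive root of $\psi(\lambda)=q$. Write $\mathbb W$ for the scale function of $Y_t=X_t-\delta t$, and $W_0,\mathbb W_0$ for the two functions at $q=0$. Put $\bar\mu=\mu-\delta$. Derivatives are right derivatives, and the measures $W(dz)$ and $\mathbb W(dz)$ include any atom at zero.

We use the following facts, which also hold for $Y$. By [14, Theorem 1.2], a log-convex tail makes $W^{(q)\prime}$ log-convex on $(0,\infty)$ for every $q\ge0$. For $\nu=0$ this is immediate. By [9, Chapter 8], $W$ is log-concave on $(0,\infty)$, $e^{-\Phi x}W(x)$ increases to a finite limit, and $W_0(\infty)=1/\mu$. Consequently

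$$W'\ge\Phi W,\qquad W''\le\Phi W'. \tag{2.1}$$

Laplace transforms give

$$W^{(q+p)}=W^{(q)}+p\,W^{(q)}*W^{(q+p)}. \tag{2.2}$$

Define

$$\mathcal R_bf(x)=f(x)+\delta\int_{[0,x-b]}f(x-z)\,\mathbb W(dz),$$

where the integral is absent for $x<b$. Again by Laplace transforms,

$$u=\mathcal R_bf\quad\Longleftrightarrow\quad u(x)=f(x)+\delta\int_{[0,x-b]}u(x-z)\,W(dz). \tag{2.3}$$

Let $\Lambda$ be the measure of total mass $\mu$ that is proportional to a unit atom at $-l$ plus $mW^{(q+m)}(z+l)\mathbf 1_{(-l,0)}(z)\,dz$. Put

$$g=W*\Lambda,\qquad \vartheta_b(x)=g(x)+\delta\int_b^{x\vee b}\mathbb W(x-y)g'(y)\,dy .$$

Up to a constant factor, $\vartheta_b$ is the Parisian refracted scale function of [8]. We also set $\vartheta_\infty=g$. By (2.2), $g$ is a multiple of $W^{(q+m)}(\cdot+l)$ on $[-l,0]$, and $\Lambda(dx)=mg(x)\,dx$ on $(-l,0)$.

For $x\ge0$ we have $\vartheta_b'=\mathcal R_bg'$ and $g'(x)=\int W'(x-z)\Lambda(dz)$. Thus $g'$ is positive, continuous and log-convex on $[0,\infty)$, tends to infinity, and satisfies (2.1) with $g$ in place of $W$. Let $a_q$ be its smallest minimizer. Then $g'$ decreases strictly on $[0,a_q]$ and is nondecreasing afterwards.

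### 2.2 Fluctuation identity

Let $\mathcal A$ be the generator of $X$, acting in the distributional sense on functions that vanish on a left half-line. Then $(\mathcal A-q)f=s$ is equivalent to $f=W*s$. The same holds for $\mathcal A-\delta\partial_x-q$ and $\mathbb W$. For $k\ge0$ and $i\in\{0,1\}$, it follows that

$$f(x)=k\vartheta_b(x)-i\delta\int_0^{(x-b)^+}\mathbb W(z)\,dz\quad\text{satisfies}\quad(\mathcal A-q)f=k\Lambda+\delta\mathbf 1_{[b,\infty)}(f'-i). \tag{2.4}$$

Let $\tau$ be the first passage time of $U$ below $-l$, and put

$$Z_t=\exp\Big(-qt-m\int_0^t\mathbf 1\{U_s<0\}\,ds\Big)\mathbf 1\{t<\tau\}.$$

Conditioning on the path, as in [8, Proposition 1.1], replaces $e^{-qt}\mathbf 1\{t<T\}$ by $Z_t$ in both payoffs.

**Lemma 2.1.** *For $f$ as in (2.4) and any admissible $(r,D)$, the following is a local martingale:*

$$Z_tf(U_t)-\int_0^tZ_s\big[\delta\mathbf 1\{U_s\ge b\}(f'(U_s)-i)-r_sf'(U_s)\big]ds+\sum_{s\le t}Z_s\big[f(U_s+\Delta D_s)-f(U_s)\big].$$

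The proof is in Appendix A.1.

## 3 Conditions for equilibrium

For a trigger policy $(\zeta,c)$, write $\langle f\rangle=\sum_y\zeta(y)\int_y^cf(x)\,dx$.

### 3.1 Best reply of the shareholders

Fix $b$ and put

$$h=\sup_{y\ge0,\ c>y+\beta}\frac{c-y-\beta}{\vartheta_b(c)-\vartheta_b(y)},\qquad V=h\vartheta_b .$$

A maximizing $(y,c)$ is called an *optimal pair*. Since $\vartheta_b'\ge g'$, the ratio tends to zero as $c\to\infty$, uniformly in $y$ and $b$. By continuity, the optimal pairs form a nonempty compact set that is upper semicontinuous in $b$.

The next result follows the standard argument of [13, 8]. We need optimality only from states below the trigger.

**Proposition 3.1.** *Against the threshold $b$, the shareholders' payoff from any $x\ge-l$ is at most $V(x)$. The policy $(\zeta,c)$ is a best reply from all $x\in[-l,c]$ if and only if $(y,c)$ is an optimal pair for each target $y$. Its payoff is then $V$.*

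*Proof.* The definition of $h$ says that

$$\int_y^c(1-V'(x))\,dx\le\beta\qquad(0\le y\le c), \tag{3.1}$$

with equality exactly at optimal pairs. Apply Lemma 2.1 with $i=0$. The time integral vanishes, each dividend lowers $V$ by at least its net amount, and $V\ge0$. This gives the bound.

Under $(\zeta,c)$, put $h'=(\langle1\rangle-\beta)/\langle\vartheta_b'\rangle$. At each payment, $h'\vartheta_b$ loses on average exactly the net dividend. It is bounded on $[-l,c]$, so it is the payoff. Finally, $h'=h$ exactly when every target gives an optimal pair. ∎

By (3.1), at an optimal pair the point $y$ maximizes $V(x)-x$ on $[0,c]$, and $c$ minimizes it on $[y,\infty)$. Hence

$$V'(y)\le1,\qquad V'(c)=1\ \text{ if }c\ne b. \tag{3.2}$$

### 3.2 Best reply of the policyholders

Fix $(\zeta,c)$ and put

$$K(b)=\frac{\delta\langle\mathbb W(\cdot-b)\rangle}{\langle\vartheta_b'\rangle}.$$

This number lies between the smallest and the largest of its values for the individual targets.

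**Theorem 3.2.** *Exactly one $b\ge0$ satisfies*

$$g'(b)K(b)=1,\qquad\text{or}\qquad b=0\ \text{ and }\ g'(0)K(0)\le1. \tag{3.3}$$

*It satisfies $b\le a_q$ and $b<c$. From every $x\in[-l,c]$, this threshold is optimal among all admissible bonus rates. No other threshold has this property.*

*Proof.* For any $b$, let $J$ be the function (2.4) with $i=1$ and $k=K(b)$. Then $\langle J'\rangle=0$, so a dividend leaves the mean of $J$ unchanged. By Lemma 2.1, $J$ is the payoff of the threshold $b$. In particular, the payoff at zero is $K(b)g(0)$.

We have $K>0$ on $[0,c)$ and $K=0$ on $[c,\infty)$. Put $\Omega(b)=\mathbb W(c-b)-\sum_y\zeta(y)\mathbb W(y-b)$, which is positive on $[0,c)$. Differentiation gives

$$K'(b)=\delta\,\Omega(b)\,\frac{g'(b)K(b)-1}{\langle\vartheta_b'\rangle}\quad\text{a.e.}$$

So every maximizer of $K$ satisfies (3.3). For $b\ge a_q$ we have $\vartheta_b'(x)\ge g'(b)(1+\delta\mathbb W(x-b))$ on $[b,\infty)$, and therefore

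$$g'(b)K(b)<1\qquad(b\ge a_q). \tag{3.4}$$

Now let $b$ satisfy (3.3), so that $b\le a_q$ and $b<c$. Put $u=J'$. Since $u-1=\mathcal R_b(kg'-1)$, we have $u\ge1$ on $[0,b)$ and $u(b)\le1$. We claim that $u\le1$ on $[b,c]$.

Let $\xi$ be the supremum of the $x\ge b$ such that $u$ is nonincreasing on $[b,x]$. If $\xi=\infty$, the claim holds. Otherwise, the function $w(x)=\delta(1-u(x\wedge\xi))\mathbf 1\{x\ge b\}$ is nondecreasing. For $x\ge\xi$ define

$$\tilde u(x)=kg'(x)-\int_{[b,\xi]}W(x-y)\,w(dy).$$

By (2.3) and (2.4), $\tilde u(\xi)=u(\xi)$ and

$$u-u(\xi)=\mathcal R_\xi\big(\tilde u-u(\xi)\big)\quad\text{on }[\xi,\infty).$$

Thus monotonicity of $\tilde u$ on an interval starting at $\xi$ passes to $u$. For $x>\xi$,

$$\frac{\tilde u'(x)}{g'(x)}=k\,\frac{g''(x)}{g'(x)}-\int_{[b,\xi]}\frac{W'(x-y)}{g'(x)}\,w(dy).$$

The right side is nondecreasing. Indeed, $g'$ is log-convex, and $g'(x)/W'(x-y)$ is a mixture of the nondecreasing ratios $W'(x-z)/W'(x-y)$ with $z\le0\le y$.

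If $\tilde u'$ were negative somewhere, then $\tilde u$, and hence $u$, would decrease just beyond $\xi$. This contradicts the definition of $\xi$. So $\tilde u'\ge0$, and $u$ is nondecreasing on $[\xi,\infty)$. By (2.1), $0\le\tilde u'\le\Phi\tilde u$, so $u(\xi)\ge0$. Thus $u\ge0$ on $[0,\infty)$, and $\langle u\rangle=0$ forces $u(c)=0$. It follows that $u\le\max\{u(b),u(c)\}\le1$ on $[b,c]$, as claimed.

For any admissible rate, the bracket in Lemma 2.1 is now

$$\big(\delta\mathbf 1\{U_s\ge b\}-r_s\big)\big(J'(U_s)-1\big)-r_s\le-r_s .$$

Hence no rate earns more than $J$. In particular, every solution of (3.3) maximizes $K$. Since $g'$ decreases strictly on $[0,a_q]$, the solution is unique. ∎

**Corollary 3.3.** *The triple $(b,\zeta,c)$ is an equilibrium if and only if (3.3) holds and $(y,c)$ is an optimal pair for each target $y$. For $x\le b$, the payoffs are then $hg(x)$ and $kg(x)$, where $k=K(b)$.*

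## 4 Equilibrium for small discount rates

### 4.1 The critical transaction cost

The function $W_0'$ is log-convex and integrable. Hence it is nonincreasing, and

$$\rho=-\lim_{x\to\infty}(\log W_0')'(x)\in[0,\infty)$$

exists. The measure $W_0(dx)$ has Laplace transform $\lambda/\psi(\lambda)$. So $\rho>0$ exactly when $\psi$ is analytic at zero, that is, when the claims have an exponential moment. We call $\rho>0$ the *light-tailed* case and $\rho=0$ the *heavy-tailed* case.

Let $\Psi=1-\mu W_0$ and $\Psi_Y=1-\bar\mu\mathbb W_0$ be the classical ruin probabilities of $X$ and $Y$. Both equal one on $(-\infty,0)$. Let $\mathcal R$ denote $\mathcal R_0$ at $q=0$, and put

$$\mathcal D(f)=\sup_{u\le v}\int_u^v\big(-f(x)\big)\,dx .$$

The *critical cost* is

$$\beta^*=\mathcal D(\mathcal Rf^*),\qquad f^*(x)=\frac{(\mu-\delta)^2}{\delta\mu}\,e^{-\rho x}-\frac{\delta}{\mu}\,\Psi(x),\quad x\in\mathbb R. \tag{4.1}$$

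It does not depend on $m$ or $l$.

**Proposition 4.1.** *For $x\ge0$ we have $\Psi(x)\le e^{-\rho x}$, and equality at some $x>0$ implies $\nu=0$. If $\delta\le\mu/2$, then $\beta^*=0$. If $\delta>\mu/2$, then $\beta^*\in(0,\infty)$ for light tails and $\beta^*=\infty$ for heavy tails.*

*Proof.* Integrating $W_0'(x+t)\le e^{-\rho x}W_0'(t)$ over $t>0$ gives $\Psi(x)\le e^{-\rho x}(1-\mu W_0(0))$. If $\Psi(x)=e^{-\rho x}$ for some $x>0$, then $W_0(t)=(1-e^{-\rho t})/\mu$. So $\psi$ is quadratic and $\nu=0$.

If $\delta\le\mu/2$, the inequality gives $f^*\ge0$. If $\delta>\mu/2$, then $f^*(0-)=(\mu-2\delta)/\delta<0$. For $\rho=0$, $f^*$ is constant on $(-\infty,0)$. For $\rho>0$, $f^*$ is positive near $-\infty$ and $\mathcal Rf^*$ is integrable on $[0,\infty)$. ∎

The following estimates are proved in Appendix A.2. Put $g_0=W_0*\Lambda$.

**Lemma 4.2.** *Let $q\downarrow0$.*

1. *We have $g'(x)\ge g_0'(x)\ge\mu W_0'(x+l)$ for $x\ge0$. If $x\to\infty$ and $qx\to0$, then $g(x)\to1$ and $g'(x)=g_0'(x)+q/\mu+o(q)$.*
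2. *We have $qa_q\to0$ and $q/g'(a_q)\to\mu$.*
3. *For every $b$, every $n>\beta$ and $0\le x\le2n$,*
$$qV(x)\ge\bar\mu\,\frac{(1-\Psi_Y(x))(1-\beta/n)}{e^{2qn/\bar\mu}+\bar\mu\Psi_Y(n)/(qn)}. \tag{4.2}$$
4. *If $\rho>0$, then $\Psi_Y$ decays exponentially. There is also $A_q=C\log(1/q)$ such that $a_q\le A_q/2$ and $\vartheta_b'$ increases strictly on $[A_q,\infty)$ for every $b\le a_q$.*

For fixed $x$, $g(x)$ tends to the probability $\phi(x)$ of avoiding ruin when nothing is paid out [8, Proposition 3.1]. By Lemma 2.1, the sum of the two payoffs under any strategies is at most $g(x)/g'(a_q)$, which is asymptotic to $\mu\phi(x)/q$. We therefore call a family of equilibria *efficient* if $q(h+k)\to\mu$.

### 4.2 Limits of best replies and equilibria

In the next two lemmas, $q\to0$ along a sequence, $\beta\to\bar\beta\in[0,\infty)$, and we pass to subsequences freely.

**Lemma 4.3.** *Suppose that $b\le a_q$ and $q/g'(b)\to\bar k\in(0,\mu)$. Then $b\to\infty$ and $qh\to\bar h\in[\bar\mu,\mu]$. Put $\theta=\bar h/\bar k$, $\kappa=(\bar h-\bar\mu)/\mu$, and*

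$$f(x)=(\theta-1)e^{-\rho x}+\kappa(1-e^{-\rho x})+\frac{\delta}{\mu}\big(e^{-\rho x}-\Psi(x)\big). \tag{4.3}$$

1. *$V'(b+x)\to1+\mathcal Rf(x)$ locally uniformly, and $\mathcal D(\mathcal Rf)\le\bar\beta$. In particular, $\theta\ge1$ if $\bar\beta=0$ or $\rho=0$.*
2. *If $\rho>0$, then for some $L$ we eventually have $V'>1$ on $[0,b-L]$.*
3. *If best replies $(\zeta,c)$ satisfy $c-b\to\infty$, then $\bar h=\bar\mu$ and $qK(b)\to\delta$.*

*Proof.* Lemma 4.2 gives $b\to\infty$, $qb\to0$ and $g(b)\to1$. The bound $h\le1/g'(a_q)$ gives $\bar h\le\mu$. For $\bar h\ge\bar\mu$, use (4.2) with $x=b$ and $n=\varepsilon/q$, and then let $\varepsilon\downarrow0$.

(1) The function $g_0'$ is a mixture of bounded shifts of $W_0'$. Hence $g_0'(b+x)/g_0'(b)\to e^{-\rho x}$, and

$$\frac{g'(b+x)}q\to\frac1\mu+\Big(\frac1{\bar k}-\frac1\mu\Big)e^{-\rho x} \tag{4.4}$$

locally uniformly. By (2.2), $\mathbb W(dz)\to\mathbb W_0(dz)$ in total variation on bounded sets. So $V'(b+\cdot)$ converges to $\bar h$ times the image of (4.4) under $\mathcal R$. Since $\mathcal R(1-\delta W_0)=1$, this limit is $1+\mathcal Rf$.

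The inequality (3.1) passes to the limit. Finally, $f(0-)=\theta-1$, and $f$ is constant on $(-\infty,0)$ when $\rho=0$.

(2) The limit in (4.4) tends to infinity as $x\to-\infty$, and $V'$ decreases on $[0,b)$.

(3) From $g'\ge\Phi g$ we obtain

$$V'(b+x)\ge\Phi V(b)\big(1+\delta\mathbb W(x)\big),\qquad x\ge0, \tag{4.5}$$

where $\Phi V(b)\to\bar h/\mu$. Take $x=c-b$ and use $V'(c)=1$ and $\mathbb W\ge\mathbb W_0$. This gives $\bar h=\bar\mu$ and $\mathbb W(c-b)\to1/\bar\mu$.

It suffices to treat an arbitrary sequence of single targets $y$. We first show that $y-b$ is bounded below. For $\rho>0$ this follows from (2) and (3.2). For $\rho=0$ we have $1+\mathcal Rf=\theta(1+\delta\mathbb W_0)$ with $\theta\ge1$. So $V(x)-x$ rises by more than $\beta$ over $[b,b+L]$ for some fixed $L$. By (3.1), no $y\le b$ can then maximize it on $[0,c]$.

Now

$$\frac{K(b)}h=\frac{\delta\int_y^c\mathbb W(x-b)\,dx}{\int_y^cV'(x)\,dx},\qquad\int_y^cV'(x)\,dx=c-y-\beta .$$

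If $y-b$ is bounded, then $c-y\to\infty$. If $y-b\to\infty$, then (4.5) gives $V'\ge1-o(1)$ on $[y,c]$. In both cases the averages of $V'$ and $\mathbb W(\cdot-b)$ over $[y,c]$ tend to $1$ and $1/\bar\mu$. Hence $K(b)/h\to\delta/\bar\mu$. ∎

**Lemma 4.4.** *Along any sequence of equilibria, Lemma 4.3 applies with $\bar k=\lim qk\in(0,\delta]$. One of the following alternatives holds along a subsequence.*

- **(A)** *$(\bar h,\bar k)=(\bar\mu,\delta)$ and $\bar\beta\ge\beta^*$.*
- **(B)** *$\bar h+\bar k<\mu$. If also $\theta\ge1$, then $\nu=0$ and $\bar h=\bar k=\bar\mu$.*

*Proof.* We first show that $hg'(b)$ is bounded. Log-convexity gives $g'(b+x)\ge g'(b)g'(x)/g'(0)$. By Lemma 4.2(1), $g'\ge C^{-1}g'(b)$ on $[0,b+1]$, with $C$ independent of $q\le1$.

If $hg'(b)>C$, then $V'>1$ on $[0,b+1]$. All targets then exceed $b+1$, so $k/h\ge\delta\mathbb W_0(1)$. But $k/h\le1/(hg'(b))$ by (3.3). This proves boundedness.

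Next, (4.2) with $x=1$ and $n=1/q$ bounds $qh$ away from zero. Thus $g'(b)=O(q)$, so $b\to\infty$ and $k=1/g'(b)$. The policyholders' payoff $kg(b)$ is at most $\delta/q$. Hence $\bar k\in(0,\delta]$.

If $c-b\to\infty$, Lemma 4.3(3) gives $(\bar h,\bar k)=(\bar\mu,\delta)$. Then $f=f^*$, and (A) holds.

Otherwise $c-b\to z\in[0,\infty)$. Since $c>b$, (3.2) gives $\mathcal Rf(z)=0$. Suppose first that $\theta\ge1$. All three terms of (4.3) are then nonnegative on $[0,\infty)$, so each vanishes at $z$. Moreover, $\inf_{[0,c]}V'\ge1-o(1)$ and

$$\frac kh\le\frac{\delta\,\mathbb W(c-b)}{\inf_{[0,c]}V'}.$$

Hence $\mathbb W_0(z)>0$, which is equivalent to $\Psi(z)<1$. Therefore $\Psi(z)=e^{-\rho z}<1$. This implies $\rho z>0$, $\theta=1$ and $\kappa=0$, and Proposition 4.1 gives $\nu=0$.

If $\theta<1$, then $\rho>0$ by Lemma 4.3(1). So $\rho>0$ in either case, and all targets exceed $b-L$ for some fixed $L$. By (4.4), there is $\varepsilon>0$ such that eventually

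$$\frac{\vartheta_b'(x)}q\ge\frac{1+\delta\mathbb W(x-b)}\mu+\varepsilon\qquad\text{on }[b-L,c].$$

Since $h+k\le\langle1+\delta\mathbb W(\cdot-b)\rangle/\langle\vartheta_b'\rangle$ and $\mathbb W(c-b)$ is bounded, we conclude that $\bar h+\bar k<\mu$. ∎

### 4.3 Existence and efficiency of equilibrium

For heavy tails we need one more fact, proved in Appendix A.3.

**Lemma 4.5.** *If $b>0$ and $V'\ge1$ on $(-l,b+1]$, then all optimal pairs have the same trigger.*

**Theorem 4.6.** *Assume that $0<\delta<\mu$ and that $\bar\nu$ is log-convex or zero. Let $\beta^*$ be given by (4.1).*

1. *Let $\beta>\beta^*$, and exclude the case $\rho=0$, $\delta=\mu/2$. For all small $q$ there is an equilibrium with at most two targets, and these equilibria satisfy $(qh,qk)\to(\mu-\delta,\delta)$.*
2. *If $\delta\le\mu/2$, then for each fixed $\beta$ every family of equilibria has this limit.*
3. *If $\beta<\beta^*$, there is $\mu'<\mu$ such that, for all small $q$, every equilibrium satisfies $q(h+k)\le\mu'$.*
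4. *If $\delta>\mu/2$ and $\nu\ne0$, there is $\varepsilon>0$ such that no equilibrium exists when $q<\varepsilon$ and $\beta<\varepsilon$. If the tail is heavy, then for every fixed $\beta$ no equilibrium exists once $q$ is small enough.*

*Proof.* Parts (2)–(4) follow from Lemma 4.4.

For (2), we have $\theta\ge\bar\mu/\delta\ge1$. Alternative (B) would give $2\bar\mu<\mu$, which is false.

For (3), alternative (A) is excluded, so every limit point of $q(h+k)$ is below $\mu$. The set of limit points is compact.

For (4), both alternatives give $\theta<1$. By Lemma 4.3(1), this is impossible when $\bar\beta=0$ or $\rho=0$.

We turn to (1). For a small $\varepsilon>0$ to be chosen, let

$$I_q=\{b\le a_q:\ |q/g'(b)-\delta|\le\varepsilon\}.$$

For small $q$, Lemma 4.2 shows that this is an interval $[b_-,b_+]$ with $q/g'(b_\pm)=\delta\pm\varepsilon$. We claim that, for small $q$, all optimal pairs for a given $b\in I_q$ have the same trigger $c(b)$, and that $c(b)-b\to\infty$ uniformly. It suffices to check this along sequences as in Lemma 4.3.

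*Heavy tails.* Here $\delta<\mu/2$, and we take $\varepsilon<\bar\mu-\delta$. Then $\theta>1$. By Lemma 4.3(1), for each fixed $L$ we eventually have $V'>1$ on $[0,b+L]$. On $(-l,0)$, $V'$ is a multiple of $hW^{(q+m)\prime}(\cdot+l)\ge hW_0'(l)$, so it tends to infinity uniformly. Lemma 4.5 and (3.2) prove the claim.

*Light tails.* The function $1+\mathcal Rf$ is proportional to $\bar h$, so it is smallest when $\bar h=\bar\mu$. In that case

$$f-f^*=\bar\mu\Big(\frac1{\bar k}-\frac1\delta\Big)e^{-\rho x}.$$

This difference and its image under $\mathcal R$ are integrable on every right half-line. Also, $f>0$ on a fixed left half-line when $\bar k$ is near $\delta$. We can therefore choose $\varepsilon$ and $\beta'<\beta$ so that $\mathcal D(\mathcal Rf)\le\beta'$ whenever $|\bar k-\delta|\le\varepsilon$. By Lemma 4.3(1)–(2), for each fixed $L$,

$$\sup_{0\le u\le v\le b+L}\int_u^v(1-V')\,dx\le\beta'+o(1). \tag{4.6}$$

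We extend this estimate up to $A_q$. Since $W_0'$ is log-convex and $\mu W_0'(b+l)\le g'(b)=O(q)$, the level $b$ is at least a positive multiple of $\log(1/q)$. So $\Psi_Y(b)=O(q^s)$ for some $s\in(0,1/2]$. Analyticity of $\psi$ gives $\Phi=q/\mu+O(q^2)$. Now (4.2) with $n=q^{-1/2}$ yields $\Phi V(b)\mu/\bar\mu\ge1-O(q^s)$. By (4.5),

$$1-V'(b+x)\le O(q^s)+\Psi_Y(x),\qquad x\ge0 .$$

Hence

$$\int_{b+L}^{A_q}(1-V')^+\,dx\le o(1)+\int_L^\infty\Psi_Y(x)\,dx .$$

Take $L$ large and combine this with (4.6). The inequality (3.1) is then strict whenever $c\le A_q$. So every optimal trigger exceeds $A_q$, where $V'$ increases strictly. By (3.2) the trigger is unique. Since $b\le A_q/2$, the claim follows.

To finish, let $\mathcal K(b)$ be the set of values of $g'(b)K(b)$ as $\zeta$ ranges over laws on the optimal targets. Because the trigger is unique, $\mathcal K(b)$ is a compact interval, and each of its points is attained with at most two targets. It is upper semicontinuous in $b$.

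By Lemma 4.3(3), $qK(b)\to\delta$ uniformly on $I_q$. Thus $\mathcal K(b_-)\subset(1,\infty)$ and $\mathcal K(b_+)\subset(0,1)$ for small $q$. Since $I_q$ is connected, $1\in\mathcal K(b)$ for some $b\in I_q$. Corollary 3.3 gives an equilibrium, and Lemma 4.3(3) gives its limit. ∎

**Remark 4.7.** The role of $\mu/2$ has a simple interpretation. At a positive equilibrium threshold, the policyholders' payoff is $g(b)/g'(b)$. This is also the value of paying out all surplus above $b$ at no cost. Under efficient sharing, the policyholders receive about $\delta/q$ and the shareholders about $(\mu-\delta)/q$. When $\delta>\mu/2$, the shareholders would therefore prefer to pre-empt the bonus, and only the fixed cost deters them.

The theorem leaves open the case $\beta=\beta^*$, and existence for heavy tails at $\delta=\mu/2$. It does not exclude equilibria with history-dependent rules or randomized payment times.

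## 5 Examples

In both examples below, $\Psi(x)=(1-\mu/p)e^{-\rho x}$ for $x\ge0$. Here $p$ is the premium rate, with $p=\infty$ in the Brownian case.

Let $\delta>\mu/2$. On the negative half-line, $f^*$ is negative exactly on $(x_0,0)$, where $x_0=-2\rho^{-1}\log(\delta/\bar\mu)$. On $[0,\infty)$ it has constant sign, and $\mathcal R$ multiplies its integral by $\mu/\bar\mu$. Therefore

$$\beta^*=\frac1\rho\left[\frac{2\delta}\mu\log\frac\delta{\mu-\delta}-\frac{2\delta-\mu}\delta+\frac\mu{\mu-\delta}\Big(\frac{2\delta-\mu}\delta-\frac\delta p\Big)^+\right]. \tag{5.1}$$

### 5.1 Refracted Brownian risk model

Let $X_t=\mu t+\sigma B_t$, so that $\rho=2\mu/\sigma^2$.

**Theorem 5.1.** *For all $q,\beta>0$ and $0<\delta<\mu$, there is an equilibrium with a single target. If $\delta>\mu/2$ and $(q,\beta)\to(0,0)$, every family of equilibria satisfies $(qh,qk)\to(\mu-\delta,\mu-\delta)$.*

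*Proof.* Let $b\le a_q$. The function $V'$ is continuous on $[0,\infty)$ and strictly decreasing on $[0,b]$. On $(b,\infty)$ it is a positive multiple of a growing exponential plus a multiple of a decaying one. Thus $V'$ first decreases strictly and then increases strictly, with the first phase possibly empty.

By (3.1)–(3.2), the optimal pair is unique, and so it is continuous in $b$. Along this reply, $g'(b)K(b)$ is continuous on $[0,a_q]$. It is less than one at $a_q$ by (3.4). Hence (3.3) has a solution.

For the limit, $\bar\beta=0<\beta^*$ excludes alternative (A) of Lemma 4.4. It also gives $\theta\ge1$, so alternative (B) yields $\bar h=\bar k=\bar\mu$. ∎

By Theorem 4.6(4), Brownian motion is the only model in our class for which an equilibrium exists at all parameter values.

Take $\mu=0.5$ and $\sigma=0.75$, as in [8], and let $\delta=3\mu/4$. Formula (5.1) gives $\beta^*\approx2.05$. As $q$ and $\beta$ tend to zero, half of the attainable value is lost in equilibrium. For fixed $\beta>\beta^*$, there are equilibria that asymptotically lose none of it. Raising the transaction cost can thus double the total payoff, and to leading order the whole gain goes to the policyholders.

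### 5.2 Refracted Cramér–Lundberg model

Let premiums arrive at rate $p$, and let claims arrive at rate $\eta$ with exponential sizes of mean $1/\alpha$. Then $\mu=p-\eta/\alpha$ and $\rho=\alpha-\eta/p$.

The values $p=3$, $\eta=2$, $\alpha=1$ of [8] give $\mu=1$ and $\rho=1/3$. For $\delta\le1/2$ and any fixed cost, efficient equilibria exist as $q\downarrow0$. For $\delta=3/4$, formula (5.1) gives $\beta^*\approx7.94$. Efficient equilibria exist above this cost and do not exist below it. When both the cost and the discount rate are small enough, there is no equilibrium.

## A Proofs and more

### A.1 Proof of Lemma 2.1

Put $f_n(x)=\int f(x+z)\omega_n(z)\,dz$, where $\omega_n$ is a smooth probability density supported in $(0,1/n)$. Itô's formula applies to $f_n$. Smoothing commutes with $\mathcal A$, and at points $x\ge-l$ it does not reach the atom of $\Lambda$. By (2.4) and right-continuity,

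$$(\mathcal A-q-m\mathbf 1\{x<0\})f_n(x)\to\delta\mathbf 1\{x\ge b\}(f'(x)-i)$$

pointwise and locally boundedly on $[-l,\infty)$. In the same sense, $f_n\to f$ on $\mathbb R$ and $f_n'\to f'$ on $[0,\infty)$.

Stop at $\tau$, at the first passage above $N$, and at the $N$th dividend. Bounded convergence carries the martingale property to the limit. Finally, $f(U_\tau)=0$, because $U_\tau=-l$ can occur only for unbounded variation, and then $f(-l)=0$. ∎

### A.2 Proof of Lemma 4.2

(1) By (2.2) and Gronwall's inequality, $W_0(x)\le W(x)\le e^{qx/\mu}/\mu$ for $x\ge0$. Moreover,

$$g'(x)=g_0'(x)+q\int_{[-l,x]}W(x-z)\,g_0(dz).$$

The integral lies between $W_0(x/2)g_0(x/2)$ and $W(x+l)$. Also $\mu W_0(x)\le g_0(x)\le g(x)\le\mu W(x+l)$. These bounds and the monotonicity of $W_0'$ prove (1).

(2) Write $W'=W_0'+qS$, where $S(x)=\int_{[0,x]}W(x-z)W_0(dz)$. By (2.1), $S(2n)\ge e^{\Phi n}S(n)$. Since $\Phi\sim q/\mu$, for $n\ge1$ and small $q$ we get

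$$W'(2n)-W'(n)\ge C^{-1}q^2n-W_0'(n). \tag{A.1}$$

When the right side is positive, convexity makes $W'$, and hence $g'$, increasing beyond $2n$. As $nW_0'(n)\to0$, we may take $n=\varepsilon/q$ for any $\varepsilon>0$. Thus $qa_q\to0$.

Evaluating $g'$ at $\varepsilon/q$ gives $\limsup g'(a_q)/q\le1/\mu$. Part (1) then gives $a_q\to\infty$ and the reverse bound.

(3) The shareholders may copy the payments of the $(n,2n)$ policy for the process $x+Y$, until the classical ruin of that controlled process. This is admissible, because the true surplus is at least as large. By [13, Proposition 2], it earns $(n-\beta)\mathbb W(x)/(\mathbb W(2n)-\mathbb W(n))$. By Proposition 3.1, this is at most $V(x)$. Now (4.2) follows from $\mathbb W\ge\mathbb W_0$ and

$$\mathbb W'(x)\le\mathbb W_0'(x)+q\,e^{qx/\bar\mu}/\bar\mu^2,$$

which is obtained as in (1).

(4) Let $\rho>0$. The measure $\mathbb W_0(dz)$ is the sum over $j\ge1$ of $\delta^{j-1}$ times the $j$-fold convolution of $W_0(dz)$. For small $s>0$ we have $\delta\int e^{sz}W_0(dz)<1$. So $\Psi_Y$ and the monotone function $\mathbb W_0'$ decay exponentially.

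By (A.1) and its analogue for $Y$, both $g'$ and $\mathbb W'$ increase beyond some level $A_q/2=O(\log(1/q))$. On $[b,\infty)$, split $g'=g_1+g_2$, where $g_2(x)=g'(x\vee a_q)$. Then $g_1\ge0$ is supported in $[b,a_q]$.

The function $\mathcal R_bg_2$ increases strictly on $[b,\infty)$. For $x\ge A_q$,

$$\mathcal R_bg_1(x)=\delta\int_b^{a_q}\mathbb W'(x-y)g_1(y)\,dy$$

is nondecreasing. Their sum is $\vartheta_b'$. ∎

### A.3 Proof of Lemma 4.5

We apply the generator to a linear extension of $V$, as in [1, Lemma 3.4]. The use of log-convexity is in the spirit of [14].

Let $x_1=\inf\{x>b:V'(x)<1\}$. It is finite by (3.1), and $x_1\ge b+1$. Let $V_1$ agree with $V$ up to $x_1$ and continue with slope one. Then

$$V_1(dx)=\mathbf 1\{x\ge-l\}\,dx+M(dx),$$

where $M$ is a nonnegative measure on $[-l,x_1]$.

Put $\chi=q+\bar\nu$, which is log-convex and nonincreasing. For $x>x_1$, the function $G=(\mathcal A-\delta\partial_x-q)V_1$ is

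$$G(x)=\bar\mu+\int_{x+l}^\infty\bar\nu(z)\,dz-q(x+l)-\int\chi(x-y)\,M(dy).$$

Therefore

$$\frac{G'(x)}{\chi(x+l)}=-1+\int\frac{|\chi'(x-y)|}{\chi(x-y)}\cdot\frac{\chi(x-y)}{\chi(x+l)}\,M(dy).$$

Both factors in the integral are nonincreasing in $x$. So there is $x_2\in[x_1,\infty]$ such that $G'\ge0$ before $x_2$ and $G'<0$ after it.

Near $x_1$ the derivative $V_1'$ is Lipschitz, so $G$ is bounded there and has no singular part. Since $(\mathcal A-\delta\partial_x-q)V=0$ on $(b,\infty)$, we obtain $V-V_1=-\mathbb W*(G\mathbf 1_{(x_1,\infty)})$. We must have $G(x_1+)\ge0$, since otherwise $V'>1$ just to the right of $x_1$. Thus, for $x>x_1$,

$$V'(x)-1=\int_{[x_1,x]}\mathbb W(x-y)\,\gamma(dy),$$

where $\gamma$ has the atom $-G(x_1+)$ at $x_1$ and the density $-G'$ afterwards. This measure is nonpositive on $[x_1,x_2]$ and has a strictly positive density beyond $x_2$.

It follows that $V'$ is nonincreasing on $[x_1,x_2]$, and so $V'<1$ on $(x_1,x_2]$. Since $V'\to\infty$, the point $x_2$ is finite.

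For $x>x_2$, log-concavity makes $\mathbb W(x-y)/\mathbb W(x-x_2)$ nonincreasing in $x$ when $y\le x_2$, and nondecreasing when $y>x_2$. Hence $(V'(x)-1)/\mathbb W(x-x_2)$ increases strictly. So $V'=1$ at only one point beyond $x_1$. By (3.1) and (3.2), every optimal trigger is that point. ∎
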